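# Exact Boundary Points of the Maximal-Error Capacity Region for Gaussian Multiple-Access Channels with Sufficiently Unequal Users

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-user Gaussian multiple-access channel (MAC) is studied under the maximal error criterion, with deterministic encoders. When the signal-to-noise ratios satisfy $1+P_2\ge 6(1+P_1)$, the corner point at which the weaker user attains its single-user capacity is found in closed form. Under a total power constraint with a power gain ratio of at least 70, the capacity region is determined at all rate pairs that give the stronger user at least $\frac12\log_2 6\approx1.3$ bits per channel use. Gaussian inputs attain these points. In contrast, for $0<P_2\le P_1<1/2$, the capacity region is strictly larger than the Gaussian evaluation of our inner bound, even with time sharing and power control.

## 1 Introduction

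A basic question about a multiple-access channel (MAC) is at which rates every pair of messages can be decoded reliably. The two-user Gaussian MAC is given by[^1]

$$Z=X+Y+N, \tag{1}$$

where $N$ is standard Gaussian noise and the inputs have powers at most $P_1$ and $P_2$. Put $C(P)\triangleq\frac12\log(1+P)$. Under the *average* error criterion, the capacity region [1], [2] is

$$R_1\le C(P_1),\qquad R_2\le C(P_2),\qquad R_1+R_2\le C(P_1+P_2). \tag{2}$$

[^1]: Logarithms are natural unless stated otherwise. Mutual information is written $I(X\wedge Y)$, and $\gamma_v$ is the centered Gaussian law with covariance $v$ times the identity. The letters $N,N',N_1,\dots$ denote standard Gaussian vectors, each independent of everything introduced before it. Inside a divergence or a transport distance, a random vector stands for its law.

Dueck [3] showed that the capacity region of a discrete MAC can shrink under the *maximal* error criterion. Ahlswede and Cai [4] found the maximal-error region for list decoding on deterministic channels whose output determines one input. Zhang [5] recently proved a gap in sum capacity for the binary adder channel. For the Gaussian MAC, the maximal-error region is recorded as an open problem by Fong and Tan [6].

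Nazari, Pradhan and Anastasopoulos [7] refined Haroutunian's sphere-packing bound [8] for the maximal error probability by exploiting the separation of the encoders. Their argument examines a dominant joint type of the codeword pairs, and the resulting exponent is positive throughout the interior of the average-error region. It therefore cannot locate a smaller maximal-error boundary. To locate that boundary, one must determine which *rare* joint types two separate codebooks are forced to contain.

In this paper, we do this sharply for a Gaussian MAC with one sufficiently strong user. The unavoidable pairs are negatively correlated, so their signals partly cancel. As a result, $1+P_1+P_2$ in (2) is replaced by

$$s(P_1,P_2)\triangleq\frac{1+P_1+P_2+\sqrt{(1+P_1+P_2)^2-4P_1P_2}}{2}. \tag{3}$$

We prove three results.

- If $1+P_2\ge6(1+P_1)$, the largest $R_2$ compatible with $R_1=C(P_1)$ is exactly $\frac12\log\frac{s}{1+P_1}$.
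- If the users share a power budget and the power gain of user 2 is at least 70 times that of user 1, such corner points give the exact capacity region in the half-plane $R_2\ge\frac12\log6$.
- If $0<P_2\le P_1<1/2$, non-Gaussian inputs achieve rate pairs beyond those obtained from (3) by time sharing and power control.

The complete region remains undetermined. The third result shows that (3) cannot describe it at all powers.

Several tools come from earlier work. Dependent couplings of two codebooks, made conditionally independent by an auxiliary variable, appear in zero-error converses; see [9] and its references. Polyanskiy and Wu [10] used Talagrand's inequality to find a corner point of the Gaussian interference channel. Coding against all joint types follows the approach of Csiszár and Körner [11] to arbitrarily varying channels. Hermite perturbations of Gaussian inputs were developed by Abbe and Zheng [12]. The main new step is a coupling whose excess information cost is paid for by the non-Gaussianity it leaves in the channel output.

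Section 2 gives definitions and a Gaussian identity. Section 3 derives the main results from a coupling inequality, an inner bound and a perturbation lemma. These three statements are proved in the Appendix.

## 2 Preliminaries

An $(n,M_1,M_2)$ code with powers $(P_1,P_2)$ consists of

- codewords $\mathbf u_i,\mathbf v_j\in\mathbb R^n$, for $i\le M_1$ and $j\le M_2$, with $|\mathbf u_i|^2\le nP_1$ and $|\mathbf v_j|^2\le nP_2$;
- disjoint measurable decoding sets $D_{ij}\subset\mathbb R^n$.

Its maximal error probability is $\max_{i,j}\Pr(\mathbf u_i+\mathbf v_j+N\notin D_{ij})$. The region $\mathcal C(P_1,P_2)$ is the closure of the set of rate pairs achievable with this probability tending to zero. For $g,P>0$, define

$$\mathcal C_\Sigma(g,P)\triangleq\bigcup_{gp_1+p_2\le P}\mathcal C(p_1,p_2).$$

This is the region of the channel $Z=X/\sqrt g+Y+N$ when a total transmit power $P$ is divided between the users.

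Let $W_2$ denote the quadratic Wasserstein distance. We use Talagrand's inequality [13]: if $Q$ is Gaussian with covariance $v$ times the identity, then

$$W_2(S,Q)^2\le 2v\,D(S\|Q). \tag{4}$$

We also use the following form of the Shannon–Stam inequality [14], for $S$ with finite second moment and $0\le t\le1$:

$$D\big(\sqrt t\,S+\sqrt{1-t}\,N\,\big\|\,\gamma_1\big)\le t\,D(S\|\gamma_1). \tag{5}$$

The number $s=s(P_1,P_2)$ is the larger root of $(s-P_1)(s-P_2)=s$. It satisfies

$$1+\max(P_1,P_2)\le s\le1+P_1+P_2. \tag{6}$$

For $P_1,P_2>0$, put $a\triangleq s-P_1$, $b\triangleq s-P_2$ and $m\triangleq a+b-1$. Then $a,b>1$ and

$$s=ab,\qquad P_1=a(b-1),\qquad P_2=b(a-1).$$

The *reference law* $V^\circ$ is that of a centered Gaussian pair $(X^\circ,Y^\circ)$ with variances $P_1,P_2$ and covariance $-P_1P_2/s$. Its correlation coefficient is $-\rho$, where $\rho=\sqrt{P_1P_2}/s$ and $1-\rho^2=m/s$. The output $Z^\circ=X^\circ+Y^\circ+N$ satisfies

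$$\operatorname{Var}Z^\circ=m,\qquad \operatorname{Cov}(X^\circ,Z^\circ)=b-1,\qquad \operatorname{Cov}(Y^\circ,Z^\circ)=a-1. \tag{7}$$

In dimension $n$ we take independent copies. The information density of the reference pair is then

$$\imath(x,y)\triangleq\log\frac{dV^\circ}{d(\gamma_{P_1}\times\gamma_{P_2})}=\frac n2\log\frac sm-\frac{P_2|x|^2+P_1|y|^2}{2ms}-\frac{\langle x,y\rangle}{m}.$$

For any pair $(X,Y)$ with finite second moments, independent or not,

$$I(XY\wedge Z)=\frac n2\log m+\frac{\mathbb E|X+Y|^2+n-nm}{2m}-D(Z\|\gamma_m).$$

When these expressions are added, the inner products cancel:

$$\mathbb E\,\imath(X,Y)+I(XY\wedge Z)=\frac n2\log s+\frac{\mathbb E|X|^2-nP_1}{2ma}+\frac{\mathbb E|Y|^2-nP_2}{2mb}-D(Z\|\gamma_m). \tag{8}$$

## 3 Main Result

**Definition 1.** *For laws $\mu,\nu$ on $\mathbb R^n$, let $I(\mu)\triangleq I(X\wedge X+N)$ with $X\sim\mu$, and let*

$$J(\mu,\nu)\triangleq\inf\big\{I(X\wedge Y)+I(XY\wedge X+Y+N)\big\},$$

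*where the infimum is over all couplings $(X,Y)$ of $\mu$ and $\nu$.*

The next two theorems supply the converse and the direct part.

**Theorem 1.** *Let $P_1,P_2>0$ satisfy $s\ge6(1+P_1)$, and put $\lambda=55(1+P_1)/a$. If $\mu,\nu$ are finitely supported laws on $\mathbb R^n$ with second moments at most $np_1,np_2$, then*

$$\frac{J(\mu,\nu)+\lambda I(\mu)}n\le\frac12\log s+\lambda C(P_1)+\frac{1+55m}{2ma}(p_1-P_1)+\frac{p_2-P_2}{2mb}. \tag{9}$$

**Theorem 2.** *Let $\mu,\nu$ be laws on $\mathbb R$ with second moments at most $P_1,P_2$. Then $\mathcal C(P_1,P_2)$ contains all nonnegative pairs with*

$$R_1\le I(\mu),\qquad R_2\le I(\nu),\qquad R_1+R_2\le J(\mu,\nu). \tag{10}$$

To evaluate (10), suppose that $\mu,\nu$ have second moments exactly $P_1,P_2>0$ and finite divergence from $\gamma_{P_1},\gamma_{P_2}$. For a coupling $V$, expand $D(V\|\gamma_{P_1}\times\gamma_{P_2})$ through $\mu\times\nu$ and through $V^\circ$. Together with (8), this gives

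$$J(\mu,\nu)=\frac12\log s-D(\mu\|\gamma_{P_1})-D(\nu\|\gamma_{P_2})+\inf_V\big[D(V\|V^\circ)-D(Z\|\gamma_m)\big]. \tag{11}$$

The bracket is nonnegative by data processing and vanishes at $V^\circ$. Hence

$$J(\gamma_{P_1},\gamma_{P_2})=\tfrac12\log s(P_1,P_2). \tag{12}$$

**Theorem 3.** *(Exact boundary points.)*

*(a) Let $P_1,P_2>0$ satisfy $s\ge6(1+P_1)$, which holds whenever $1+P_2\ge6(1+P_1)$. Then the pair*

$$R_1^*=C(P_1),\qquad R_2^*=\frac12\log\frac{s(P_1,P_2)}{1+P_1} \tag{13}$$

*belongs to $\mathcal C(P_1,P_2)$. Every pair in $\mathcal C(P_1,P_2)$ satisfies*

$$R_1\le R_1^*,\qquad 12R_1+R_2\le12R_1^*+R_2^*.$$

*(b) Let $g\ge70$, $R_1\ge0$ and $R_2\ge\frac12\log6$. Then $(R_1,R_2)\in\mathcal C_\Sigma(g,P)$ if and only if*

$$g\big(e^{2R_1}-1\big)+e^{2(R_1+R_2)}\left(1-\frac1{e^{2(R_1+R_2)}-e^{2R_1}+1}\right)\le P. \tag{14}$$

*Proof.* By (6), $0\le R_2^*\le C(P_2)$. Theorem 2 and (12) therefore show that (13) is achievable.

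Consider a code with powers $(p_1,p_2)$ and maximal error $\epsilon<1/2$. The words in each codebook are distinct. Let $\mu,\nu$ be uniform on the two codebooks. The error probability is at most $\epsilon$ under *every* coupling of $\mu$ and $\nu$, and for every coupling

$$\log M_1M_2=I(X\wedge Y)+I(XY\wedge Z)+H(XY|Z).$$

Fano's inequality gives $(1-\epsilon)\log M_1M_2\le J(\mu,\nu)+\log2$. Fixing the second message similarly gives $(1-\epsilon)\log M_1\le I(\mu)+\log2$. Thus, whenever $(P_1,P_2)$ satisfies the hypothesis of Theorem 1, every pair in $\mathcal C(p_1,p_2)$ satisfies $R_1\le C(p_1)$ and

$$(1+\lambda)R_1+R_2\le\frac12\log s+\lambda C(P_1)+\frac{1+55m}{2ma}(p_1-P_1)+\frac{p_2-P_2}{2mb}. \tag{15}$$

The hypothesis is equivalent to $a\ge5P_1+6$, so $\lambda\le11$. Taking $p_i=P_i$ and adding $(11-\lambda)R_1\le(11-\lambda)R_1^*$ proves (a).

In (b), the case $R_1=0$ is the single-user coding theorem. Otherwise choose

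$$P_1=e^{2R_1}-1,\qquad s=e^{2(R_1+R_2)},\qquad P_2=s-\frac{s}{s-P_1}.$$

Then $s=s(P_1,P_2)\ge6(1+P_1)$, and (14) reads $gP_1+P_2\le P$. Part (a) proves sufficiency.

Conversely, let $(R_1,R_2)\in\mathcal C(p_1,p_2)$. Then $p_1\ge P_1$, and (15) becomes

$$0\le\frac{b(1+55m)}a(p_1-P_1)+(p_2-P_2).$$

We have $a\ge6$, $b\le6/5$ and $m/a\le31/30$, so the coefficient of $p_1-P_1$ is at most $68.4$. Hence $gp_1+p_2\ge gP_1+P_2$. □

For example, when $P_1=1$ and $P_2=11$, the rate $R_2^*$ is about $1.298$ bits, against $1.350$ bits under average error.

To describe the role of the restrictions, let $\mathcal C_G(P_1,P_2)$ be the closure of the set of nonnegative pairs satisfying

$$R_1\le\mathbb E\,C(p_1),\qquad R_2\le\mathbb E\,C(p_2),\qquad R_1+R_2\le\tfrac12\mathbb E\log s(p_1,p_2)$$

for some finitely valued random powers with $\mathbb Ep_i\le P_i$. By (6), the corners of such a pentagon are averages of the corners of the individual pentagons. Time sharing thus gives $\mathcal C_G\subset\mathcal C$.

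The constant 6 in Theorem 3(a) cannot be lowered below $e$. Indeed, let $P_2=tP_1$ with $1<t<e$, and let $P_1\to\infty$. Then $R_2^*\to\frac12\log t$. If user 2 instead uses power $eP_1$ for a fraction $t/e$ of the time, user 1 keeps the rate $C(P_1)$, while $R_2\to t/(2e)>\frac12\log t$.

At low powers, even $\mathcal C_G$ is too small. This follows from the next lemma.

**Lemma 1.** *Let $0<P_2\le P_1$. For every $\lambda>0$, some pair in $\mathcal C(P_1,P_2)$ satisfies*

$$(1+\lambda)R_1+R_2>\lambda C(P_1)+\tfrac12\log s(P_1,P_2). \tag{16}$$

**Theorem 4.** *If $0<P_2\le P_1<1/2$, then $\mathcal C_G(P_1,P_2)$ is a proper subset of $\mathcal C(P_1,P_2)$.*

*Proof.* It suffices to find $\lambda$ for which no pair in $\mathcal C_G$ satisfies (16).

Fix $p_1=P_1$ and put $u=\log s(P_1,p_2)$. Then $p_2=e^u-e^u/(e^u-P_1)$ is increasing in $u$. With $a=e^u-P_1\ge1$,

$$\frac{d^2p_2}{du^2}=e^u\left(1-\frac{P_1(a+2P_1)}{a^3}\right)>0,$$

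because $P_1(1+2P_1)<1$. So $\log s(P_1,\cdot)$ has a strictly negative second derivative.

Let $\Phi(p_1,p_2)$ be $\frac12\log s(p_1,p_2)$ minus its tangent plane at $(P_1,P_2)$. Let $\Gamma(p_1)\ge0$ be the tangent line of $C$ at $P_1$, minus $C(p_1)$. We claim that $\Phi\le\lambda\Gamma$ on the whole quadrant when $\lambda$ is large.

Near $(P_1,P_2)$, Taylor's formula and the negative second derivative give $\Phi\le K(p_1-P_1)^2$ for some $K$. The claim thus holds in an open neighborhood of that point. The set $\{\Phi\ge0\}$ is compact, since $\log s$ grows logarithmically and both slopes of the tangent plane are positive. It meets the line $p_1=P_1$ only at $(P_1,P_2)$. On its part outside the neighborhood, $\Gamma$ is therefore bounded away from zero. The claim follows.

Averaging $\Phi\le\lambda\Gamma$ over the random powers gives

$$\mathbb E\big[\lambda C(p_1)+\tfrac12\log s(p_1,p_2)\big]\le\lambda C(P_1)+\tfrac12\log s(P_1,P_2),$$

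as required. □

## 4 Appendix

### 4.1 Proof of Theorem 1

Let $X\sim\mu$, and put

$$d\triangleq D(X+N\|\gamma_{1+P_1})=nC(P_1)+\frac{\mathbb E|X|^2-nP_1}{2(1+P_1)}-I(\mu),\qquad \delta\triangleq\sqrt{2d}.$$

By (8), it suffices to construct a coupling with

$$I(X\wedge Y)-\mathbb E\,\imath(X,Y)-D(Z\|\gamma_m)\le\lambda d. \tag{17}$$

Define

$$T=\frac{3a}{10},\qquad \tau=T-P_1,\qquad \sigma=\frac{\tau}{\tau-1},\qquad m'=m+\sigma-1,$$

$$\beta=\frac{P_1}a,\qquad r^2=\frac{Tm'}{a^2},\qquad r_1^2=\frac{1+P_1}T,\qquad \zeta=\frac{a-1}{bm'}.$$

Since $a\ge5P_1+6$ and $m=a+\beta$, we have $\tau\ge9/5$, $\zeta<1$ and

$$1<\sigma\le\frac94,\qquad \beta\le\frac15-\frac6{5a},\qquad a\le m'\le a+1.45, \tag{18}$$

$$0.3\le r^2\le0.3+\frac{0.435}a\le0.3725,\qquad r_1^2\le\frac23. \tag{19}$$

Extend the reference pair to a Gaussian Markov chain $X^\circ-U^\circ-Y^\circ$, where $U^\circ\sim\gamma_1$ has coordinatewise covariances

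$$\operatorname{Cov}(X^\circ,U^\circ)=\ell\triangleq P_1/\sqrt T,\qquad \operatorname{Cov}(U^\circ,Y^\circ)=-P_2\sqrt T/s=-r\sqrt{\zeta P_2}.$$

Both correlation coefficients are less than one in absolute value, and the product of the covariances is $-P_1P_2/s$, as required. Write $p^\circ$ for densities in this model. Then $p^\circ(\cdot|x)$ is the density of $(x+\sqrt\tau N)/\sqrt T$.

**The coupling.** Start from $Y\sim\nu$ and set

$$\hat Y=-\sqrt{\zeta/P_2}\,Y+\sqrt{1-\zeta}\,N_1,\qquad \omega=W_2(\hat Y,\gamma_1).$$

Couple $G\sim\gamma_1$ to $\hat Y$ so that $\mathbb E|G-\hat Y|^2=\omega^2$. Put $\eta^2=1/3$ and $\alpha^2=2/3-r^2$. Then $rG+\alpha N_2\sim\gamma_{2/3}$.

Let $\pi$ be the law of

$$r_1\frac{X+N}{\sqrt{1+P_1}}+\sqrt{2/3-r_1^2}\,N',\qquad X\sim\mu.$$

By (4), $W_2(\pi,\gamma_{2/3})\le r_1\delta$. We can therefore adjoin a vector $\Delta$ with $rG+\alpha N_2+\Delta\sim\pi$ and $\mathbb E|\Delta|^2\le r_1^2\delta^2$. Define

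$$U=rG+\alpha N_2+\Delta+\eta N_3,\qquad U_0=r\hat Y+\alpha N_2+\eta N_3.$$

Given $Y$, the vector $U_0$ has density $p^\circ(\cdot|Y)$. The vector $U$ has the law of $(X+\sqrt\tau N)/\sqrt T$ with $X\sim\mu$.

Finally, draw $X$ from its posterior law given that this noisy observation equals $U$, using fresh randomness. Then $(X,Y)$ is a coupling of $\mu$ and $\nu$, the chain $X-U-Y$ is Markov, and $U$ given $X$ has density $p^\circ(\cdot|X)$. Put

$$\Omega\triangleq\omega+\frac{r_1}r\,\delta.$$

**Lemma 2.** *For this coupling,*

$$2\big[I(X\wedge Y)-\mathbb E\,\imath(X,Y)\big]\le\frac{r^2}{1-r^2}\Omega^2+2r_1^2\delta^2.$$

*Proof.* Let $D_Y\triangleq\mathbb E\,D(P_{U|Y}\|p^\circ(\cdot|Y))$. The Markov property gives

$$I(X\wedge Y)=h(U)-h(U|X)-h(U|Y)+h(U|XY).$$

All terms are finite, because $X,Y$ have finite supports and $U$ is a finite Gaussian mixture. The first and last entropies are at most the corresponding cross-entropies against $p^\circ$. The second equals its cross-entropy, and the third equals its cross-entropy minus $D_Y$. Hence

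$$I(X\wedge Y)\le\mathbb E\log\frac{p^\circ(U|X)\,p^\circ(U|Y)}{p^\circ(U)\,p^\circ(U|X,Y)}+D_Y=\mathbb E\,\imath(X,Y)+D_Y. \tag{20}$$

The equality is Bayes' rule in the reference Markov chain.

Put $\theta=r(G-\hat Y)$ and $t=\alpha^2/(1-r^2)$. Then $U=r\hat Y+F_1+F_2$, where

$$F_1=t\theta+\alpha N_2,\qquad F_2=(1-t)\theta+\Delta+\eta N_3.$$

Condition on $(Y,\hat Y,G)$ and compare $(F_1,F_2)$ with $\gamma_{\alpha^2}\times\gamma_{\eta^2}$. The vector $F_1$ is a shifted Gaussian, and so is $F_2$ given $(F_1,\Delta)$. By the chain rule and convexity, the expected divergence is at most

$$\frac{t^2\,\mathbb E|\theta|^2}{2\alpha^2}+\frac{\mathbb E|(1-t)\theta+\Delta|^2}{2\eta^2}.$$

Forming $r\hat Y+F_1+F_2$ and averaging over $(\hat Y,G)$ given $Y$ can only decrease the divergence. These operations turn the comparison law into $p^\circ(\cdot|Y)$. Therefore

$$2D_Y\le\frac{\mathbb E|\theta|^2+2\mathbb E\langle\theta,\Delta\rangle}{1-r^2}+3\,\mathbb E|\Delta|^2\le\frac{(r\omega+r_1\delta)^2}{1-r^2}+2r_1^2\delta^2.$$

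Together with (20), this proves the lemma. □

**Lemma 3.** *Put $v=P_1-\ell^2+\sigma$ and $c=r_1/r+\sqrt{v/m'}$. For the same coupling,*

$$(1-\beta)\Omega\le\sqrt{2D(Z\|\gamma_m)}+c\,\delta.$$

*Proof.* Let $\tilde X=X+\sqrt\sigma N_4$ and $Z'=Y+\tilde X$. In law, $Z'$ is $Z$ with additional independent noise of variance $\sigma-1$. Data processing and (4) give

$$W_2(Z'/\sqrt{m'},\gamma_1)\le\sqrt{2D(Z\|\gamma_m)}. \tag{21}$$

The vectors $\sqrt T\,U$ and $\tilde X$ are observations of $X$ in independent noises of variances $\tau$ and $\sigma$, and $1/\tau+1/\sigma=1$. Consider the invertible linear image

$$\big(\sqrt T\,U/\tau+\tilde X/\sigma,\ \ \sqrt T\,U-\tilde X\big).$$

Its first component is $X$ plus standard Gaussian noise. Its second component is independent of the first, with a law that does not depend on $\mu$. The divergence of $(U,\tilde X)$ from its reference law is therefore exactly $d$.

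In the reference model, $\tilde X$ given $U$ is Gaussian with mean $\ell U$ and variance $v$ per coordinate. By the chain rule, the expected conditional divergence from this law is at most $d$. Apply (4) for each value of $U$. Since $\tilde X-U-Y$ is Markov, this gives

$$W_2\big(Z',\,Y+\ell U+\sqrt v\,N_5\big)\le\sqrt v\,\delta. \tag{22}$$

Also $U-U_0=r(G-\hat Y)+\Delta$, so

$$W_2\big(Y+\ell U+\sqrt v\,N_5,\ Y+\ell U_0+\sqrt v\,N_5\big)\le\ell r\Omega=\sqrt{m'}\,\beta\Omega. \tag{23}$$

Given $Y$, the vector $Y+\ell U_0+\sqrt v\,N_5$ has the conditional law that $Z'$ has in the reference model. There $Z'$ has variance $m'$ and, by (7), correlation $\sqrt\zeta$ with $Y^\circ$. After division by $\sqrt{m'}$, the vector thus has the law of $-\hat Y$, whose distance from $\gamma_1$ is $\omega$. The triangle inequality and (21)–(23) yield

$$\omega\le\sqrt{2D(Z\|\gamma_m)}+\sqrt{v/m'}\,\delta+\beta\Omega.$$

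Adding $r_1\delta/r$ to both sides proves the lemma. □

We now combine the two lemmas. Let $\kappa\triangleq r^2/[(1-r^2)(1-\beta)^2]$. By (18) and (19),

$$\frac{r^2}{1-r^2}\le\frac37+\frac{1.11}a,\qquad (1-\beta)^2\ge0.64+\frac{1.92}a.$$

Hence $\kappa\le0.67$. Writing $z=\sqrt{2D(Z\|\gamma_m)}$, twice the left side of (17) is at most

$$\kappa(z+c\delta)^2-z^2+2r_1^2\delta^2\le\left(\frac{\kappa c^2}{1-\kappa}+2r_1^2\right)\delta^2,$$

where we maximized over $z$.

Put $q=(1+P_1)/a$. Then $r_1^2=\frac{10}3q$, $r_1/r\le\frac{10}3\sqrt q$ and $v/m'\le\frac94q$. The last parenthesis is consequently at most

$$\left[\frac{67}{33}\left(\frac{29}6\right)^2+\frac{20}3\right]q<55q=\lambda.$$

Since $\delta^2=2d$, this proves (17) and Theorem 1. □

### 4.2 Proof of Theorem 2

If either rate is zero, the single-user theorem applies. Since $\mathcal C$ is closed, we may assume that both rates are positive and that all three inequalities in (10) hold with a margin $3\delta>0$.

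**Finite alphabets.** Choose finitely supported laws $\mu_k\to\mu$ and $\nu_k\to\nu$, converging weakly, with second moments strictly below $P_1,P_2$. Require also that $(x,y)\mapsto x+y$ be injective on the product of their supports. Rounding toward zero and then scaling by generic factors slightly below one achieves this. Let $Z_k$ be $X+Y+\sqrt{1+1/k}\,N$, rounded to the nearest point of $k^{-1}\mathbb Z\cap[-k,k]$.

For all large $k$, every coupling of $\mu_k$ and $\nu_k$ satisfies

$$\begin{aligned}I(X\wedge YZ_k)&>R_1+2\delta,\\ I(Y\wedge XZ_k)&>R_2+2\delta,\\ I(X\wedge Y)+I(XY\wedge Z_k)&>R_1+R_2+2\delta.\end{aligned} \tag{24}$$

Otherwise, by tightness, triples violating one fixed inequality would converge weakly along a subsequence to $(X,Y,Z)$. Here $(X,Y)$ is a coupling of $\mu,\nu$ and $Z=X+Y+N$. Mutual information is lower semicontinuous under weak convergence. Moreover, $I(X\wedge YZ)\ge I(X\wedge Z-Y)=I(\mu)$, and likewise for $Y$. This would contradict the margin in (10). Fix $k$ for which (24) holds.

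**Codebooks.** Call a triple of sequences over the finite alphabets *good* if its joint type satisfies (24) with $\delta$ in place of $2\delta$. Draw $M_i=2\lceil e^{nR_i}\rceil$ words independently from $\mu_k^n$ and $\nu_k^n$, respectively.

Counting sequences of each joint type [15] gives the following upper bounds on the probability that a triple is good:

- $e^{-n(R_1+\delta)+o(n)}$, when only the first input word is random;
- $e^{-n(R_2+\delta)+o(n)}$, when only the second input word is random;
- $e^{-n(R_1+R_2+\delta)+o(n)}$, when both input words are random and the output is fixed.

For each output sequence $\mathbf z$, form the bipartite graph of pairs $(i,j)$ for which $(\mathbf u_i,\mathbf v_j,\mathbf z)$ is good. The edges of a matching occur independently. So do the edges of a star, given its central word. The probability that the graph contains a star or a matching with $L$ edges is therefore at most

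$$(M_1+M_2+1)\,e^{-nL\delta+o(n)}.$$

There are only exponentially many $\mathbf z$. For a sufficiently large constant $L$, with probability tending to one, none of the graphs contains either configuration. Each graph then has at most $2L^2$ edges, because the vertices of a maximal matching cover all edges.

Delete every word whose type is farther than $n^{-1/3}$ from its generating law. Delete also every word within Hamming distance $\sqrt n$ of another word in its codebook. By (24), $R_1<H(\mu_k)$ and $R_2<H(\nu_k)$, so the expected deleted fractions tend to zero. Some realization therefore has the graph property and retains at least half of each codebook.

For large $n$, the retained words satisfy the power constraints. By injectivity of addition, the sums of distinct pairs are at squared distance at least $c_0\sqrt n$, for a constant $c_0>0$.

**Decoding.** First allow the decoder to generate $N'$ and form

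$$Z'=Z+N'/\sqrt k,\qquad Z''=Z-\sqrt k\,N'.$$

The noises in these two observations are independent. The decoder rounds $Z'$ and lists the at most $2L^2$ pairs that form a good triple with it. It selects the listed pair whose sum is nearest to $Z''$.

Uniformly over all retained pairs, the joint type of the two words is within $o(1)$ of a coupling of $\mu_k,\nu_k$. Chebyshev's inequality, uniform continuity and (24) show that the transmitted pair is listed with probability $1-o(1)$, again uniformly. By independence of the noises, the selection step then fails with probability at most

$$2L^2\exp\left(-\frac{c_0\sqrt n}{8(1+k)}\right).$$

Finally, let $D_{ij}$ be the set of outputs at which this randomized decoder selects $(i,j)$ with probability greater than $1/2$. These sets are disjoint. By Markov's inequality, using them at most doubles the error probability of each pair. □

### 4.3 Proof of Lemma 1

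Here $n=1$. Expectations $\mathbb E^\circ$, inner products and norms refer to the reference triple $(X^\circ,Y^\circ,Z^\circ)$, whose superscripts we omit.

For a centered Gaussian variable $S$, let $H_k[S]$ be the orthonormal Hermite polynomial of degree $k$, evaluated at $S/\sqrt{\operatorname{Var}S}$. If $S,S'$ are jointly Gaussian with correlation $\varrho$, then $\mathbb E^\circ\big[H_k[S]\mid S'\big]=\varrho^kH_k[S']$.

By (7), the correlations of $X$ and $Y$ with $Z$ are the positive numbers $c_1,c_2$ given by

$$c_1^2=\frac{P_1}{a^2m},\qquad c_2^2=\frac{a-1}{bm}.$$

The squared correlation of $X+Y$ with $Z$ is $t\triangleq1-1/m$. Fix an even $k\ge4$ and a real number $B$, and define

$$u=H_k[X]+BH_k[Y],\qquad \xi=c_1^k+Bc_2^k,$$

$$\psi=u+\frac{\xi\,t^{k/2}}{1-t^k}H_k[X+Y],\qquad \varphi_*=\psi-\mathbb E^\circ[\psi|Z]=\psi-\frac{\xi}{1-t^k}H_k[Z].$$

Then $\mathbb E^\circ[\varphi_*|X,Y]=u$. Also $\langle u,H_k[X+Y]\rangle=\xi t^{-k/2}$, so

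$$\|\varphi_*\|^2=\langle\psi,u\rangle=1+B^2+2B\rho^k+\frac{\xi^2}{1-t^k}. \tag{25}$$

**A second-order bound.** Let $f_1(X)$ be bounded and orthogonal to $1$ and $X^2$. Let $f_2(Y)$ be bounded and orthogonal to $1$ and $Y^2$. For small $\epsilon>0$, the laws

$$\mu_\epsilon=(1+\epsilon f_1)\gamma_{P_1},\qquad \nu_\epsilon=(1+\epsilon f_2)\gamma_{P_2}$$

have second moments $P_1,P_2$. We claim that

$$\liminf_{\epsilon\to0}\frac{2J(\mu_\epsilon,\nu_\epsilon)-\log s}{\epsilon^2}\ge2\langle f_1,H_k[X]\rangle+2B\langle f_2,H_k[Y]\rangle-\|\varphi_*\|^2-\|f_1\|^2-\|f_2\|^2. \tag{26}$$

The two marginal divergences in (11) equal $\epsilon^2\|f_i\|^2/2+O(\epsilon^3)$. We may assume that the lower limit is finite and pass to a sequence attaining it. Choose couplings $V_\epsilon$ within $\epsilon^3$ of the infimum in (11), and denote their brackets by $\Lambda_\epsilon$. Then $\Lambda_\epsilon=O(\epsilon^2)$.

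By (5) and data processing, $D(Z\|\gamma_m)\le tD(V_\epsilon\|V^\circ)$. Hence $D(V_\epsilon\|V^\circ)\le m\Lambda_\epsilon=O(\epsilon^2)$. The squared Hellinger distance is at most the divergence, so the functions

$$w_\epsilon=\frac2\epsilon\left(\sqrt{dV_\epsilon/dV^\circ}-1\right)$$

are bounded in $L^2(V^\circ)$. Pass to a weakly convergent subsequence, with limit $w(X,Y)$.

Since $dV_\epsilon/dV^\circ=1+\epsilon w_\epsilon+\epsilon^2w_\epsilon^2/4$, every bounded $\varphi(X,Y,Z)$ satisfies

$$\mathbb E_{V_\epsilon}\varphi=\mathbb E^\circ\varphi+\epsilon\langle w,\varphi\rangle+o(\epsilon).$$

In particular, $\mathbb E^\circ[w|X]=f_1$ and $\mathbb E^\circ[w|Y]=f_2$.

By the chain rule, $\Lambda_\epsilon$ is the conditional divergence between the actual and reference laws of $(X,Y)$ given $Z$. For bounded $\varphi$ with $\mathbb E^\circ[\varphi|Z]=0$, the variational formula for divergence gives

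$$\Lambda_\epsilon\ge\epsilon\,\mathbb E_{V_\epsilon}\varphi-\mathbb E_{V_\epsilon}\log\mathbb E^\circ[e^{\epsilon\varphi}|Z]=\epsilon^2\big(\langle w,\varphi\rangle-\tfrac12\|\varphi\|^2+o(1)\big).$$

Divide by $\epsilon^2$, let $\epsilon\to0$, and then let such functions $\varphi$ tend to $\varphi_*$ in $L^2$. Since

$$\langle w,\varphi_*\rangle=\langle w,u\rangle=\langle f_1,H_k[X]\rangle+B\langle f_2,H_k[Y]\rangle,$$

this proves (26).

Bounding divergence by the $\chi^2$ distance also gives

$$I(\mu_\epsilon)\ge C(P_1)-\epsilon^2\big\|\mathbb E^\circ[f_1|X+N]\big\|^2. \tag{27}$$

In the same way, $I(\nu_\epsilon)\to C(P_2)$.

**Choice of perturbation.** Take $B=-\rho^k/(4c_2^{2k})$, with $k$ large enough that $t^k\le1/2$. Since $k\ge4$, admissible functions $f_1,f_2$ can approximate $H_k[X]$ and $BH_k[Y]$ arbitrarily well in $L^2$. By (25), the right side of (26) then tends to

$$-2B\rho^k-\frac{\xi^2}{1-t^k}\ge\frac14\left(\frac{\rho^2}{c_2^2}\right)^k-4c_1^{2k}=\frac14\left(\frac{P_1m}{a^2}\right)^k-4\left(\frac{P_1}{a^2m}\right)^k. \tag{28}$$

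The squared norm in (27) tends to $(P_1/(1+P_1))^k$.

Because $P_2\le P_1$, we have $a=1+P_2/b<1+P_1$. Also $m>a>1$. Thus $P_1m/a^2$ exceeds both $P_1/(1+P_1)$ and $P_1/(a^2m)$. For large even $k$, the right side of (28) therefore exceeds $2\lambda(P_1/(1+P_1))^k$.

Fix such a $k$ and sufficiently close approximations $f_1,f_2$. There is then a constant $K>\lambda\|\mathbb E^\circ[f_1|X+N]\|^2$ with

$$J(\mu_\epsilon,\nu_\epsilon)\ge\tfrac12\log s+K\epsilon^2$$

for all small $\epsilon$. Set $R_1=I(\mu_\epsilon)$ and $R_2=\frac12\log s+K\epsilon^2-R_1$. As $\epsilon\to0$, the rate $R_2$ tends to $\frac12\log\frac{s}{1+P_1}$, which lies strictly between $0$ and $C(P_2)$. For small $\epsilon$, Theorem 2 shows that this pair is achievable, and (27) shows that it satisfies (16). □
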